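# A Short Proof of Asymptotic Normality for Spatial Modal Regression

Claude

*Autonomous unpublished manuscript*

This note gives a short, self-contained proof of the asymptotic normality of the local linear spatial modal estimator of Wang and Yao. The score is compared directly with a sum of independent variables by telescoping its characteristic function twice. No blocks are used, so the blocking conditions disappear and the sampling region may be any finite set of sites. A uniform bound on the Hessian then gives existence, the rate and the limit law together.

## 1 Introduction

Wang and Yao (in press), hereafter WY, extend the local linear modal regression of Yao and Xiang (2016) to mixing random fields. Their main result, Theorem 2.2, is a central limit theorem for the estimator. Its proof follows Tran (1990) and Hallin et al. (2004). After two variance lemmas, a consistency proof and a linearization, the sample is cut into $2^N$ families of blocks, and four separate limits are verified.

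Blocks can be avoided by Stein's method (Bolthausen, 1982) or by Lindeberg's method (Dedecker, 1998). The closest earlier work is El Machkouri (2011), who applied the latter to kernel density estimation. Both methods Taylor-expand a function of the dependent sum. They must then bound a remainder and show that a random quadratic term can be replaced by its mean.

The proof below needs neither step. Two exact telescoping identities write the whole effect of dependence as a sum of covariances, one for each pair of sites. Each obeys the same bound as the covariance of the two summands themselves. The estimate that bounds the variance therefore also proves the central limit theorem.

The ingredients have precedents. The first telescoping is classical, and is applied to single terms of a time series by Bardet et al. (2008). The second orders sites by distance, a device that Dedecker (1998) and El Machkouri (2011) use for distant sites inside the Lindeberg expansion. The resulting bound is a mixing analogue of the inequality of Newman (1980) for associated variables. Treating a sample mode through uniform convergence of the second derivative goes back to Parzen (1962). The simplification here comes from applying the ordering to all sites, directly in the product of exponentials, so that no expansion is made under dependence.

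Section 2 states the theorem, Section 3 compares its conditions with those of WY, and Section 4 contains the proofs.

## 2 Asymptotic Properties

### 2-1 Model and Conditions

Let $\{(Y_i,X_i): i\in\mathbb Z^N\}$ be a strictly stationary field in $\mathbb R\times\mathbb R^d$, observed on a finite set $I$ of $\tilde n\to\infty$ sites. Write $Y_i=m(X_i)+\varepsilon_i$, where $m$ is the conditional mode. Let $f$ be the density of $X_i$, and $g(\cdot\mid w)$ the density of $\varepsilon_i$ given $X_i=w$.

Fix $x\in\mathbb R^d$ and bandwidths $h_1,h_2$. Put $U_i=(X_i-x)/h_2$, and write $u^*=(1,u^T)^T$ for $u\in\mathbb R^d$. The parameter $\theta_0=(m(x),h_2m^{(1)}(x)^T)^T$ is estimated by a local maximizer of

$$
Q(\theta)=\frac1{\tilde nh_1h_2^d}\sum_{i\in I}\phi\Big(\frac{Y_i-\theta^TU_i^*}{h_1}\Big)K(U_i),
$$

where $\phi$ is the standard normal density. The conditions are as follows.

**A1.** $f$ is continuous and positive at $x$, and $m$ is twice continuously differentiable near $x$.

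**A2.** For $w$ near $x$, the densities $g(\cdot\mid w)$ are uniformly bounded and $g^{(1)}(0\mid w)=0$. The derivative $g^{(3)}(y\mid w)$ in $y$ exists near $(0,x)$. The functions $g,g^{(2)},g^{(3)}$ are continuous at $(0,x)$, and $g^{(2)}(0\mid x)<0$.

**A3.** $K$ is nonnegative and bounded, with bounded support and $\int K>0$.

**A4.** Uniformly in $i\ne j$, the density of $(X_i,X_j)$ is bounded near $(x,x)$, and the density of $(\varepsilon_i,\varepsilon_j,X_i,X_j)$ is bounded near $(0,0,x,x)$.

**A5.** There is a nonincreasing function $\varphi(t)=o(t^{-2N})$ such that
$$|P(E\cap E')-P(E)P(E')|\le\varphi(\operatorname{dist}(i,J))$$
whenever $E$ is determined by the observation at site $i$ and $E'$ by those in a finite set $J$.

### 2-2 Main Theorem

Write $g_k=g^{(k)}(0\mid x)$ and $\nu=\int t^2\phi^2(t)\,dt$, and define

$$
S=f(x)\int u^*u^{*T}K(u)\,du,\qquad \Sigma=\int u^*u^{*T}K^2(u)\,du,
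$$

$$
\Gamma=f(x)\int u^*K(u)\,du,\qquad \Lambda=f(x)\int \{u^Tm^{(2)}(x)u\}\,u^*K(u)\,du .
$$

The matrix $S$ is positive definite by A1 and A3. The asymptotic bias is

$$
B=S^{-1}\Big(\frac{h_2^2}{2}\Lambda-\frac{h_1^2}{2}\frac{g_3}{g_2}\Gamma\Big).
$$

**Theorem 1.** *Assume A1–A5, $h_1\to0$, $h_2\to0$ and $\tilde nh_2^dh_1^5\to\infty$.*

*(i) Suppose $h_2^2/h_1\to0$. With probability approaching one, $Q$ has exactly one stationary point $\hat\theta$ in $\theta_0+h_1[-1,1]^{d+1}$. It is a local maximizer, and*

$$
\hat\theta-\theta_0=O_p\big((\tilde nh_2^dh_1^3)^{-1/2}+h_1^2+h_2^2\big).\tag{2.1}
$$

*(ii) Suppose $\tilde nh_2^{d+4}h_1^3=O(1)$ and $\tilde nh_2^dh_1^7=O(1)$. Then (i) applies, and every sequence of local maximizers satisfying (2.1) obeys*

$$
\sqrt{\tilde nh_2^dh_1^3}\,\big(\hat\theta-\theta_0-B\big)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\nu g_0f(x)}{g_2^2}\,S^{-1}\Sigma S^{-1}\Big).\tag{2.2}
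$$

*If both $O(1)$ quantities tend to zero, $B$ may be omitted.*

Part (ii) is the main theorem of WY. Part (i) supplies the consistent estimator to which it refers. The requirement $h_2^2/h_1\to0$ is that of Yao and Xiang (2016), and it holds automatically in (ii).

## 3 Comments for Conditions

This section compares A1–A5 with conditions C1–C7 of WY. The comparison rests on their Supplementary Material, where the conditions and the theorem are described and used (Sections S2, S5 and S7), rather than on the wording of their main text.

### 3-1 Relation to Conditions C1–C7

Conditions A1–A3 collect the smoothness and kernel requirements used there. The first sentence of A2 follows from the rest of A2 when zero is the global mode of the error. The first half of A4 follows from C3.

Condition C5 bounds the mixing coefficient of two sets of sizes $n',n''$ by $\chi(n',n'')\varphi(\text{distance})$. Here $\chi(n',n'')\le\min(n',n'')$, the function $\varphi$ is nonincreasing, and

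$$
k^a\sum_{t\ge k}t^{N-1}\varphi(t)^\gamma\to0,\qquad \gamma=\frac{\delta}{2+\delta}\in(0,1),\quad a>\gamma N .
$$

Keeping only the terms $k\le t\le2k$ gives $k^{a+N}\varphi(2k)^\gamma\to0$. Since $(a+N)/\gamma>2N$, condition A5 follows. It also follows from the condition $\sum_t t^{2N-1}\varphi(t)<\infty$ of El Machkouri (2011). The blocking conditions C6–C7 and the lower bounds on the sides of the sampling rectangle are not needed.

The second half of A4 concerns the joint law of two errors. WY use such a bound in the proofs of their Lemmas 2 and 3, where they integrate against the joint conditional error density. Some hypothesis of this kind must be part of the theorem, as the next result shows.

**Proposition 1.** *Let $N=d=1$, $I=\{1,\dots,\tilde n\}$ and $h_1=h_2=\tilde n^{-1/8}$. There is a strictly stationary 1-dependent sequence, with independent covariates and with each $(X_i,Y_i)$ standard bivariate normal, for which (2.2) fails.*

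### 3-2 Two Variants

WY also mention two variants of their conditions. They are covered here for completeness, and play no part in the proof of Theorem 1.

**Proposition 2.** *Theorem 1 remains true under either or both of the following changes.*

*(a) $K$ is the standard Gaussian density.*

*(b) The inequality in A5 is replaced by the mixing bound of C5 with $\chi(n',n'')\le C(n'+n''+1)^\kappa$, and there are $p$ and $q\to\infty$ with $q^N=o(p)$, $p=o((\tilde nh_1h_2^d)^{1/2})$ and $\tilde n^{\kappa+1}\varphi(q)/p\to0$.*

## 4 Technical Proofs

Throughout, $\rho=h_1h_2^d$ and $\iota=\sqrt{-1}$. The letter $C$ denotes a generic constant, and $\tilde n$ is taken large. For complex variables, $\operatorname{Cov}(F,G)=\mathbb EFG-\mathbb EF\,\mathbb EG$.

If the σ-fields of $F$ and $G$ have mixing coefficient $\alpha$, then (Ibragimov, 1962)

$$
|\operatorname{Cov}(F,G)|\le16\,\alpha\,\|F\|_\infty\|G\|_\infty.\tag{4.1}
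$$

Indeed, for real $F,G$ bounded by one, Hoeffding's identity gives $\operatorname{Cov}(F,G)=\int_{-1}^1\int_{-1}^1\operatorname{Cov}(1_{F>s},1_{G>t})\,ds\,dt$, which is at most $4\alpha$ in modulus. The complex case follows by taking real and imaginary parts.

**Lemma 1.** *Assume A5, $\rho\to0$ and $\tilde n\rho\to\infty$. Let $\xi_i=\xi(Y_i,X_i)$, where the real function $\xi$ may depend on $\tilde n$, and suppose*

$$
|\xi_i|\le C,\qquad \mathbb E|\xi_i|\le C\rho,\qquad \mathbb E|\xi_i\xi_j|\le C\rho^2\quad(i\ne j).\tag{4.2}
$$

*Put $T=(\tilde n\rho)^{-1/2}\sum_{i\in I}(\xi_i-\mathbb E\xi_i)$.*

*(a) $\mathbb ET^2$ is bounded by a constant depending only on $C$, $\varphi$ and $N$.*

*(b) If $\mathbb E\xi_i^2/\rho\to\sigma^2$, then $T\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

*Proof.* First,

$$
D:=\sum_{k\in\mathbb Z^N\setminus\{0\}}\min\{\rho^2,\varphi(\|k\|)\}=o(\rho).
$$

To see this, fix any $\eta>0$. The terms with $\|k\|^N\le\eta/\rho$ contribute at most $3^N\eta\rho$. The others contribute $o(\rho)$, because $\sum_{\|k\|>t}\varphi(\|k\|)=o(t^{-N})$.

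Next, let $i\ne j$. Let $F$ depend only on site $i$, and $G$ only on sites of $I$ at distance at least $\|i-j\|$ from $i$. If $|F|\le|s\xi_i|$ and $|G|\le|s\xi_j|$ for a real number $s$, then

$$
|\operatorname{Cov}(F,G)|\le Cs^2\min\{\rho^2,\varphi(\|i-j\|)\}.\tag{4.3}
$$

The first bound comes from (4.2) and the second from (4.1). Taking $F=\xi_i$ and $G=\xi_j$ gives $\mathbb ET^2\le C(\rho+D)/\rho$, which proves (a).

For (b), fix $t$ and put $s=t(\tilde n\rho)^{-1/2}$ and $\zeta_i=e^{\iota s\xi_i}$. Then $|\zeta_i|=1$ and $|\zeta_i-1|\le|s\xi_i|$. Give $I$ any total order $\prec$. Taking the factors out of the expectation one at a time yields

$$
\Big|\mathbb E\prod_{i\in I}\zeta_i-\prod_{i\in I}\mathbb E\zeta_i\Big|\le\sum_{i\in I}\Big|\operatorname{Cov}\Big(\zeta_i,\prod_{j\prec i}\zeta_j\Big)\Big|.
$$

For fixed $i$, list the sites $j\prec i$ as $j_1,j_2,\dots$ in order of distance from $i$, *farthest first*. Since $\prod_l\zeta_{j_l}-1=\sum_l(\zeta_{j_l}-1)\prod_{k<l}\zeta_{j_k}$,

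$$
\operatorname{Cov}\Big(\zeta_i,\prod_{j\prec i}\zeta_j\Big)=\sum_l\operatorname{Cov}\Big(\zeta_i-1,\ (\zeta_{j_l}-1)\prod_{k<l}\zeta_{j_k}\Big).
$$

By the choice of the list, (4.3) applies to the $l$th term with $j=j_l$. Hence

$$
\Big|\mathbb Ee^{\iota tT}-\big(\mathbb Ee^{\iota s(\xi_i-\mathbb E\xi_i)}\big)^{\tilde n}\Big|=\Big|\mathbb E\prod_{i\in I}\zeta_i-\prod_{i\in I}\mathbb E\zeta_i\Big|\le Cs^2\tilde nD=Ct^2\frac D\rho\to0 .
$$

Finally,

$$
\mathbb Ee^{\iota s(\xi_i-\mathbb E\xi_i)}=1-\frac{s^2}2\operatorname{Var}(\xi_i)+O(|s|^3\rho)=1-\frac{t^2\sigma^2+o(1)}{2\tilde n},
$$

whose $\tilde n$th power tends to $e^{-t^2\sigma^2/2}$. □

Mixing is not used again in the proof of Theorem 1. Assume now the hypotheses of part (i). By A1, uniformly on the support of $K$,

$$
r(u):=\frac{m(x+h_2u)-\theta_0^Tu^*}{h_1}=\frac{h_2^2}{2h_1}\{u^Tm^{(2)}(x)u+o(1)\}\to0.\tag{4.4}
$$

For $v$ in the cube $V=[-1,1]^{d+1}$, rescale the objective function as

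$$
L(v)=\frac{Q(\theta_0+h_1v)}{h_1^2}=\frac1{\tilde n\rho h_1^2}\sum_{i\in I}\phi\Big(\frac{\varepsilon_i}{h_1}+r(U_i)-v^TU_i^*\Big)K(U_i).\tag{4.5}
$$

**Lemma 2.** *$\mathbb E\nabla^2L(v)\to g_2S$ uniformly on $V$, and $h_1\mathbb E\nabla L(0)=-g_2SB+o(h_1^2+h_2^2)$.*

*Proof.* By A2, for all real $y$ and all $w$ near $x$,

$$
g(y\mid w)=g(0\mid w)+\tfrac12g^{(2)}(0\mid w)y^2+\tfrac16R(y,w)y^3,
$$

where $R$ is bounded and tends to $g_3$ at $(0,x)$. This is Taylor's formula for small $y$, and follows from the boundedness of $g$ for the other $y$.

Put $w=x+h_2u$, $r=r(u)$ and $b=v^Tu^*-r$. A change of variables gives

$$
\mathbb E\nabla^2L(v)=\int\Big\{h_1^{-2}\int\phi^{(2)}(t)\,g(h_1(t+b)\mid w)\,dt\Big\}f(w)\,u^*u^{*T}K(u)\,du,
$$

$$
h_1\mathbb E\nabla L(0)=\int\Big\{h_1^{-1}\int t\phi(t)\,g(h_1(t-r)\mid w)\,dt\Big\}f(w)\,u^*K(u)\,du .
$$

Since $\int\phi^{(2)}=0$ and $\int\phi^{(2)}(t)(t+b)^2dt=2$, the first brace is $g^{(2)}(0\mid w)+O(h_1(1+|b|^3))$. This proves the first claim.

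Since $\int t\phi(t)\,dt=0$ and $\int t\phi(t)(t-r)^2dt=-2r$, the second brace is

$$
-g^{(2)}(0\mid w)\,h_1r+\frac{h_1^2}6\int t\phi(t)(t-r)^3R(h_1(t-r),w)\,dt .
$$

The last integral tends to $g_3\int t^4\phi(t)\,dt=3g_3$. By (4.4) and dominated convergence,

$$
h_1\mathbb E\nabla L(0)=-\tfrac12h_2^2g_2\Lambda+\tfrac12h_1^2g_3\Gamma+o(h_1^2+h_2^2).\qquad\square
$$

### 4-1 Proof of Theorem 1

Put $\tau=h_1^2(\tilde n\rho)^{1/2}=(\tilde nh_2^dh_1^5)^{1/2}\to\infty$.

*Step 1: Lemma 1 applies to every derivative of $L$.* Let $\partial$ be a fixed partial derivative in $v$, of any order, and let $\xi_i$ be $\partial$ of the $i$th summand in (4.5). Every derivative of $\phi$ is $O(e^{-|t|})$, so uniformly in $v\in V$,

$$
|\xi_i|\le Ce^{-|\varepsilon_i|/h_1}K(U_i).
$$

The first two bounds in (4.2) follow from A1–A3. For the third, split according to whether $|\varepsilon_i|$ and $|\varepsilon_j|$ are both below a small fixed $\eta$. Then A4 gives $\mathbb E|\xi_i\xi_j|\le C\rho^2+Ce^{-\eta/h_1}h_2^{2d}\le C\rho^2$. Thus Lemma 1 applies, with $T=\tau\{\partial L(v)-\mathbb E\,\partial L(v)\}$.

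*Step 2: the score.* For $c\in\mathbb R^{d+1}$, the summand $\xi_i$ of $c^T\nabla L(0)$ satisfies, with $w=x+h_2u$,

$$
\frac{\mathbb E\xi_i^2}{\rho}=\iint t^2\phi^2(t)(c^Tu^*)^2K^2(u)\,g(h_1(t-r(u))\mid w)f(w)\,dt\,du\to\nu g_0f(x)\,c^T\Sigma c .
$$

By Lemma 1(b) and the Cramér–Wold device,

$$
W:=\tau\{\nabla L(0)-\mathbb E\nabla L(0)\}\xrightarrow{d}\mathcal N(0,\nu g_0f(x)\Sigma).\tag{4.6}
$$

With Lemma 2, this gives $\nabla L(0)=W/\tau+O(h_1+h_2^2/h_1)=o_p(1)$.

*Step 3: the Hessian.* A smooth function on $[-1,1]$ satisfies $\sup|F|\le\int|F|+\int|F'|$. Applying this in each coordinate gives the elementary Sobolev inequality

$$
\sup_V|F|\le\sum_{A\subseteq\{0,\dots,d\}}\int_V|\partial_AF|\,dv,
$$

where $\partial_A$ differentiates once in each coordinate of $A$. Let $F$ be an entry of $\nabla^2L-\mathbb E\nabla^2L$. The summands have bounded derivatives, so $\partial_A$ commutes with $\mathbb E$. Lemma 1(a) gives $\mathbb E|\partial_AF(v)|\le C/\tau$ for all $v\in V$, and hence $\mathbb E\sup_V|F|\le C/\tau$. By Lemma 2,

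$$
\sup_{v\in V}\|\nabla^2L(v)-g_2S\|=o_p(1).\tag{4.7}
$$

*Step 4: conclusion.* Let $2\lambda>0$ be the smallest eigenvalue of $-g_2S$. With probability approaching one, $\nabla^2L$ has all eigenvalues below $-\lambda$ throughout $V$, and $\|\nabla L(0)\|<\lambda/2$. On this event $L$ is strictly concave on $V$. On the boundary of $V$, where $\|v\|\ge1$,

$$
L(v)-L(0)\le\|\nabla L(0)\|\,\|v\|-\tfrac\lambda2\|v\|^2<0 .
$$

So $L$ attains its maximum over $V$ at an interior point $\hat v$, which is its only stationary point in $V$. Moreover,

$$
0=\nabla L(0)+H\hat v,\qquad H=\int_0^1\nabla^2L(s\hat v)\,ds=g_2S+o_p(1).
$$

For $\hat\theta=\theta_0+h_1\hat v$, Lemma 2 now yields

$$
\hat\theta-\theta_0=B-\frac{h_1}{\tau}H^{-1}W+o_p(h_1^2+h_2^2).\tag{4.8}
$$

Since $\tau/h_1=(\tilde nh_2^dh_1^3)^{1/2}$, this proves (i).

The bandwidth conditions of (ii) say that $(\tau/h_1)(h_1^2+h_2^2)=O(1)$. In particular $h_2^2/h_1=O(1/\tau)\to0$, so (i) applies. Multiplying (4.8) by $\tau/h_1$ and using (4.6) gives (2.2). If both $O(1)$ quantities tend to zero, so does $(\tau/h_1)B$.

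Finally, the rate in (2.1) is $o(h_1)$. Any local maximizer with that rate therefore lies in $\theta_0+h_1V$, and so equals $\hat\theta$, with probability approaching one. □

### 4-2 Proof of Proposition 1

Let $P_i,P_i'$ be standard normal variables and $c_i$ fair bits, all independent. Set

$$
(X_i,Y_i)=\begin{cases}(P'_{i-1},P_{i-1})&\text{if }(c_{i-1},c_i)=(0,1),\\ (P_i,P_i')&\text{otherwise.}\end{cases}
$$

This sequence has the listed properties, with $m=0$. Take $x=0$ and write $h=h_1=h_2$. The second coordinate of $W$ has the centered summands $\xi_i=(Y_i/h)\phi(Y_i/h)(X_i/h)K(X_i/h)$.

With probability $1/4$, site $i$ repeats site $i-1$ with the coordinates exchanged. Otherwise the two sites are independent given the bits. Hence

$$
\rho^{-1}\mathbb E\xi_{i-1}\xi_i\to\frac14\Big\{\phi(0)\int t^2\phi(t)K(t)\,dt\Big\}^2>0 .
$$

The limiting variance of this coordinate therefore exceeds the value in (4.6). Its fourth moment is bounded, because the odd and the even sites each give a sum of independent terms. By uniform integrability, (4.6) fails.

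On the other hand, Lemma 1(a) still holds by 1-dependence, so $W=O_p(1)$ and (4.8) remain valid. Through (4.8), the limit (2.2) would imply (4.6). □

### 4-3 Proof of Proposition 2

(a) Replace $K(u)$ by $K(u)1\{h_2\|u\|\le\eta\}$ for a small fixed $\eta$. This changes $\nabla L$ and $\nabla^2L$ uniformly by at most $C(\rho h_1^2)^{-1}e^{-\eta^2/(4h_2^2)}$. Since $h_1\ge h_2^2$, the change is smaller than any power of $h_2$, and it is absorbed in (4.7) and (4.8).

On the truncated support, $|r(u)|\le C(h_2^2/h_1)\|u\|^2$, and (4.4) holds pointwise. The envelope in Step 1 becomes $Ce^{-|\varepsilon_i|/h_1-\|U_i\|^2/4}1\{h_2\|U_i\|\le\eta\}$, which still gives (4.2). The limits in Lemma 2 and Step 2 hold by dominated convergence.

(b) Lemma 1(a) uses mixing only for pairs of sites, so only Lemma 1(b) needs a new argument. We use the method of Stein in the form of Tikhomirov (1980) and Bolthausen (1982).

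Put $s=(\tilde n\rho)^{-1/2}$ and $Z_i=s(\xi_i-\mathbb E\xi_i)$. Let $T_i$ and $T_i'$ be the sums of $Z_j$ over the sites of $I$ within distance $q$ and $2q$ of $i$. The bound (4.3) for pairs gives

$$
\mathbb ET_i^2+\mathbb ET_i'^2\le Cq^N/\tilde n,\qquad \sum_{i\in I}\mathbb EZ_iT_i\to\sigma^2 .
$$

The hypotheses give $\beta:=sq^N/\tilde n+s\tilde n^\kappa\varphi(q)=o(1/\tilde n)$ and $|Z_i|+|Z_iT_i|\le Cs$. Uniformly for bounded $t$, Taylor's formula and the Cauchy–Schwarz inequality yield

$$
\mathbb EZ_ie^{\iota tT}=\operatorname{Cov}(Z_i,e^{\iota t(T-T_i)})+\iota t\,\mathbb EZ_iT_ie^{\iota tT}+O(\beta),
$$

$$
\operatorname{Cov}(Z_iT_i,e^{\iota tT})=\operatorname{Cov}(Z_iT_i,e^{\iota t(T-T_i')})+O(\beta).
$$

Both covariances on the right involve sets of sites more than $q$ apart, so they are $O(\beta)$ by (4.1). Summing over $i$ shows that $\psi(t)=\mathbb Ee^{\iota tT}$ satisfies $\psi'(t)=-t\sigma^2\psi(t)+o(1)$, uniformly for bounded $t$. Integrating gives $\psi(t)e^{t^2\sigma^2/2}\to1$. □

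## Bibliography

Bardet, J.-M., Doukhan, P., Lang, G., and Ragache, N. (2008). Dependent Lindeberg Central Limit Theorem and Some Applications. *ESAIM: Probability and Statistics*, 12, 154-172.

Bolthausen, E. (1982). On the Central Limit Theorem for Stationary Mixing Random Fields. *The Annals of Probability*, 10, 1047-1050.

Dedecker, J. (1998). A Central Limit Theorem for Stationary Random Fields. *Probability Theory and Related Fields*, 110, 397-426.

El Machkouri, M. (2011). Asymptotic Normality of the Parzen-Rosenblatt Density Estimator for Strongly Mixing Random Fields. *Statistical Inference for Stochastic Processes*, 14, 73-84. arXiv:1008.1342.

Hallin, M., Lu, Z., and Tran, L. T. (2004). Local Linear Spatial Regression. *The Annals of Statistics*, 32, 2469-2500.

Ibragimov, I. A. (1962). Some Limit Theorems for Stationary Processes. *Theory of Probability and Its Applications*, 7, 349-382.

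Newman, C. M. (1980). Normal Fluctuations and the FKG Inequalities. *Communications in Mathematical Physics*, 74, 119-128.

Parzen, E. (1962). On Estimation of a Probability Density Function and Mode. *The Annals of Mathematical Statistics*, 33, 1065-1076.

Tikhomirov, A. N. (1980). On the Convergence Rate in the Central Limit Theorem for Weakly Dependent Random Variables. *Theory of Probability and Its Applications*, 25, 790-809.

Tran, L. T. (1990). Kernel Density Estimation on Random Fields. *Journal of Multivariate Analysis*, 34, 37-53.

Wang, T. and Yao, W. (in press). Nonparametric Spatial Modeling towards the Mode, with Supplementary Material. *Statistica Sinica*. doi:10.5705/ss.202024.0339.

Yao, W. and Xiang, S. (2016). Nonparametric and Varying Coefficient Modal Regression. arXiv:1602.06609.
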